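# No Bounded Number of Cooperation Rounds Achieves the Capacity of the Gaussian Multicast Channel with Many Conferencing Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common message is sent to $K$ receivers over a scalar Gaussian channel with independent noises. The receivers cooperate in rounds over noiseless links that are orthogonal to the main channel, are heard by all of them, and have total rate $C_0$. We prove a dichotomy for the number of rounds needed. If $C_0$ is at most the difference between the capacities of the strongest and weakest receivers, one decode-forward round is optimal. Otherwise, for every $r$, all schemes with $r$ rounds lose a positive rate independent of $K$, once sufficiently many receivers have the largest signal-to-noise ratio (SNR). This holds for arbitrary codes and quantizers, even if decode-forward rounds are not counted. In particular, for equal positive SNRs and any $C_0>0$, the number of rounds needed to achieve capacity tends to infinity with $K$. The proof does not quantify the loss, and it does not show that a fixed network needs infinitely many rounds.

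## I. Introduction

When a group of users requests the same content, the user with the worst channel limits the rate of all. Device-to-device links relieve this limitation by letting users exchange what they have received. Each exchange adds delay, so it matters how many successive exchanges a good scheme needs.

Exposito, Yang, and Gresset [1] studied this question for the Gaussian multicast channel (MC), using the compress-forward (CF) and decode-forward (DF) strategies of [2]. In their architecture, the receivers compress their observations once and simultaneously, one receiver decodes, and a chain of DF steps serves the others. They derived its rate for three receivers, outlined it for $K$ receivers, and recommended that compression be confined to the first round. Their evidence compares particular schemes. Deciding how much interaction the channel itself requires takes a converse that depends on the number of rounds.

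Interactive decoding of a common message goes back to [3], [4]. One round is known to suffice for certain semi-deterministic channels [5], and one-way DF achieves part of the boundary of the Gaussian capacity region with one-sided cooperation [6]. The effect of rounds has also been studied in an interference network where only neighbors confer [7]. In distributed function computation, unboundedly many rounds can be necessary [8], [9]. Gaussian converses stronger than the cutset bound exist for one or two non-interacting relays [10]–[12]. None of these results separates bounded from unbounded interaction on the Gaussian MC.

We prove such a separation for orthogonal cooperation links with a total rate constraint. Every cooperation message is heard by everyone, so rounds are never needed to carry information across the network. Even so, outside the regime where DF alone is optimal, no number of rounds chosen independently of $K$ achieves capacity. On this model, the architecture of [1] is therefore suboptimal for large groups of equally strong receivers, and no fixed number of additional compression rounds repairs it.

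We first identify the capacity with many receivers and unlimited interaction, as a benchmark. Its converse extends the reverse hypercontractivity argument of Liu and Özgür [11] to interactive transcripts. Its coding scheme combines thin superposition layers, as in [14], with relay selection, as in [13], except that relays are selected by their noise rather than by their fading.

The main work is to show that a bounded number of rounds cannot approach this benchmark. We use the Föllmer drift [16] to study near equality, in the spirit of [17]. We also use the relation between information and estimation error [18], and the device of adding a weak side observation [19].

Sec. II gives the model, Sec. III the results, and Sec. IV a numerical comparison. Sec. V concludes. The proofs are in the appendices.

Logarithms are natural, and $\mathscr C(x)=\frac12\log(1+x)$. We write $\operatorname{mmse}(w|U)=\mathbb E|w-\mathbb E[w|U]|^2$. The letter $G$ denotes an independent standard Gaussian vector, and $\mathsf P_tf(y)=\mathbb Ef(y+\sqrt t\,G)$. For a family of random vectors indexed by the receivers, $\|w\|^2=\sum_k\mathbb E|w_k|^2$.

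## II. System Model

A uniform message $M$ of rate $R$ is mapped to a codeword $x\in\mathbb R^n$ with $|x|^2\le n$. Receiver $k\in[1:K]$ observes
$$
Y_k=\sqrt{\mathsf{SNR}_k}\,x+Z_k,
$$
where the $Z_k\sim\mathcal N(0,I_n)$ are independent. The SNRs are known to all nodes. Put
$$
S=\max_k\mathsf{SNR}_k>0,\qquad S_-=\min_k\mathsf{SNR}_k\ge0 .
$$

The receivers then confer. In round $j$, every receiver $k$ broadcasts a message $T_{jk}\in\mathcal T_{jk}$, computed from $Y_k$ and the earlier rounds $T_{<j}$. The alphabets are fixed by the code and satisfy
$$
\sum_{j,k}\log|\mathcal T_{jk}|\le nC_0 .
$$
Each receiver decodes $M$ from its observation and the transcript. An error occurs if any receiver is wrong. The transmitter receives no feedback. The capacity $C$ is the supremum of the rates achievable with vanishing error probability and any number of rounds.

A code may designate some rounds as *DF rounds*. For each of them it specifies a function $\psi_j$, and it is also counted as an error if $T_j\ne\psi_j(M,T_{<j})$ in any designated round. This covers forwarding any decoded part of the message. Let $C_r$ be the capacity with at most $r$ other rounds, interleaved with any number of DF rounds. We use this notation only for $r\ge1$.

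Thus $C_r$ bounds the rate of every $r$-round scheme. One CF round followed by a DF chain has rate at most $C_1$.

After a phase rotation at each receiver, one use of a complex channel is two uses of this real channel. All results therefore hold for the complex channel with $\mathscr C(x)=\log(1+x)$ in (1) and (2) below.

## III. Proposed Scheme and Bounds

### A. Presentation of the cooperation scheme

Define
$$
\Phi=\min_{0<\sigma\le1}\varphi(\sigma),\qquad
\varphi(\sigma)=(1-\sigma)\,\mathscr C(S/\sigma)+\sigma\big(\mathscr C(S_-)+C_0\big). \tag{1}
$$
The case of interest is
$$
C_0>\mathscr C(S)-\mathscr C(S_-). \tag{2}
$$
Then $\varphi'(1)>0$, so the minimum is attained at some $\rho\in(0,1)$. The equation $\varphi'(\rho)=0$ gives
$$
a:=\mathscr C(S_-)+C_0-\Phi=\frac{(1-\rho)^2S}{2\rho(S+\rho)}>0,
\qquad
\Phi=\mathscr C(S/\rho)+\frac{\rho a}{1-\rho}. \tag{3}
$$

The scheme superposes many weak layers, each at a rate too high for a typical receiver. In each short sub-block, some member of a large group has a noise vector that points along the transmitted codeword of the current layer. That receiver can identify the codeword. The receivers speak in turn, and the first that identifies it announces a hash of its index. Everyone then decodes and subtracts the layer. The quantity $a$ is the rate spent on saying who speaks.

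**Proposition 1 (Upper bound).** *Every network satisfies $C\le\Phi$.*

*Proof:* See Appx. A.

**Proposition 2 (Sequential cooperation).** *Assume (2). For every $\epsilon>0$ there is an integer $K_0=K_0(\epsilon,S,S_-,C_0)$ such that, if at least $K_0$ receivers have SNR $S$, the rate $\Phi-\epsilon$ is achievable with at most $K_0$ rounds.*

*Proof:* See Appx. B.

### B. A bounded number of rounds

The following is our main result.

**Proposition 3 (Bounded interaction loses rate).** *Assume (2). For every $r\ge1$ there is $\gamma_r>0$, depending only on $(r,S,S_-,C_0)$, such that every network with these parameters, of any size, satisfies*
$$
C_r\le\Phi-\gamma_r .
$$
*Consequently, $C_r\le C-\gamma_r/2$ whenever sufficiently many receivers have SNR $S$.*

*Proof:* See Appx. C. The last assertion follows from Prop. 2.

The scheme suggests why this should hold. It needs exactly one announcement per layer and sub-block, and receivers that decide simultaneously sometimes produce none or several.

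The proof finds a corresponding obstruction in every code. Near the rate $\Phi$, the transcript essentially says that the noise of receiver $k$ is shifted by some vector $m_k$. Learning this shift moves the estimate of the codeword by a proportional vector. In the last round that depends appreciably on the noise, the shifts are conditionally independent, so their fluctuations cannot cancel. The estimate then fluctuates too much for reliable decoding.

### C. Special cases

**Corollary 1 (Equal SNRs).** *Let all SNRs equal $S>0$, and let $C_0>0$. For every $r$, we have $C_r<C$ for all sufficiently large $K$. Moreover, for infinitely many $r$ there is a $K$ with $C_r<C_{r+1}$.*

*Proof:* Condition (2) holds. The sequence $\sup_KC_r$ is strictly below $\Phi$ by Prop. 3 and tends to $\Phi$ by Prop. 2. ∎

**Corollary 2 (Weak cooperation).** *If (2) fails, then $C=\mathscr C(S_-)+C_0$ for every $K$, and one DF round achieves it.*

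*Proof:* The upper bound is $\varphi(1)$. At any smaller rate, a strongest receiver decodes alone and broadcasts a bin index of rate $C_0$, as in [2]. ∎

Condition (2) is thus the exact boundary between the two behaviors.

**Corollary 3 (Diamond network).** *Consider relays with independent noises and SNR $S>0$, connected to a destination without a direct link by noiseless links of freely allocated total rate $C_0>\mathscr C(S)$. With sufficiently many relays, letting them overhear these links strictly increases capacity.*

*Proof:* Treat the destination as a receiver with SNR $0$. If it can decode from the transcript, so can every relay. Without overhearing the rate is therefore at most $C_1$, and with overhearing the capacity is $C$. ∎

## IV. Numerical Results

We take equal SNRs and let $K\to\infty$. Consider one CF round with Gaussian inputs, Gaussian quantization noise of variance $\Delta$, and no time sharing. Its two extreme rate constraints, with $b=(K-1)\mathscr C(1/\Delta)$ held fixed, give
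$$
R_{\rm CF}=\max_{b\ge0}\min\big\{\mathscr C(S(1+2b)),\ \mathscr C(S)+C_0-b\big\}.
$$
The table is for an SNR of 10 dB, in bits per complex channel use. The rate without cooperation is 3.46.

| $C_0$ | $R_{\rm CF}$ | Limiting capacity $\Phi$ | Cutset bound |
|---|---|---|---|
| 0.83 | 3.83 | 4.18 | 4.29 |
| 2.31 | 4.37 | 5.08 | 5.77 |
| 6.12 | 5.34 | 6.41 | 9.58 |
| 16.05 | 6.65 | 7.94 | 19.51 |

The rows correspond to $\rho=3/4,\,1/2,\,1/4,\,1/10$. Other one-round schemes may exceed $R_{\rm CF}$. By Prop. 3, no scheme with a bounded number of rounds reaches the third column.

## V. Summary and Discussion

For Gaussian multicast with a shared orthogonal cooperation medium, either one DF round achieves capacity, or no number of rounds does so uniformly in the number of receivers. In the second case the necessary rounds must convey information about the noise, since Prop. 3 allows unlimited DF rounds.

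The proof is by contradiction and gives no explicit value of $\gamma_r$. The groups required by Prop. 2 are very large. We have not determined the number of rounds needed for a fixed $K$. The non-orthogonal links of [1] are also outside our analysis, because superposed cooperation signals destroy the product structure used below.

## Appendix A: Upper Bound

We use Borell's reverse hypercontractivity inequality [15] in the form given in [11]. For $f:\mathbb R^n\to[0,1]$ and $0<\theta\le1$,
$$
-\mathbb E\log\mathsf P_\theta f(y+\sqrt{1-\theta}\,G)\le-\frac1\theta\log\mathsf P_1f(y). \tag{4}
$$

Take codes with vanishing error probability and rates tending to $R$. Put $X=\sqrt S\,x$. Let $T^\circ$ be the transcript, and obtain $T$ by appending the decision of receiver 1 as a last DF round. Fano's inequality gives $I(X;T)\ge nR-o(n)$ and $H(X|T)=o(n)$.

Let $k$ be a weakest receiver, and let $Y_{-k}$ denote the other observations. Given the earlier messages, each message is a function of $Y_k$ or of $(M,Y_{-k})$. Revealing it cannot increase the conditional mutual information between these two variables. Hence
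$$
H(M|T^\circ)\le I(M,Y_{-k};Y_k|T^\circ)+o(n)\le n\mathscr C(S_-)+o(n).
$$
Since $H(T)\le nC_0+H(M|T^\circ)+o(n)$, we obtain
$$
H(T|X)\le n\big(C_0+\mathscr C(S_-)-R\big)+o(n). \tag{5}
$$

Each observation can be represented as $c_k(X+Z_k)+\sqrt{1-c_k^2}\,Z_k^\circ$, with $c_k\le1$ and independent standard noises. From now on we condition on all the $Z_k^\circ$ and omit them from the notation. They are independent of $X$, so (5) and the two Fano bounds remain valid.

Let $f_{k,t}(y)$ be the indicator that receiver $k$, with input $y$, would send its messages in the transcript $t$. Then
$$
\mathbf 1\{T=t\}=\prod_kf_{k,t}(X+Z_k),\qquad
\sum_t\prod_kf_{k,t}(y_k)=1\quad\text{for all }(y_k).
$$
In particular, $\Pr(T=t|X)=\prod_k\mathsf P_1f_{k,t}(X)$, and the noises remain independent given $(X,T)$. The same statements hold for every prefix of $T$.

Let $V_\sigma=X+\sqrt\sigma\,G$, where $0<\sigma<1$. Since $I(T;V_\sigma)\le I(X;V_\sigma)\le n\mathscr C(S/\sigma)$,
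$$
H(T|V_\sigma)\ge H(T|X)+n\big(R-\mathscr C(S/\sigma)\big)-o(n). \tag{6}
$$
On the other hand, $t\mapsto\prod_k\mathsf P_{1-\sigma}f_{k,t}(v)$ is a probability distribution for every $v$. By (4),
$$
H(T|V_\sigma)\le-\sum_k\mathbb E\log\mathsf P_{1-\sigma}f_{k,T}(V_\sigma)\le\frac{H(T|X)}{1-\sigma}. \tag{7}
$$
Combining (5)–(7) gives $R\le\varphi(\sigma)$. The case $\sigma=1$ follows by continuity. ∎

## Appendix B: Description of the Proposed Scheme

*Parameters.* Measure power at the strongest receivers, and use $L$ layers of power $q=S/L$. When layer $\ell$ is decoded, the later layers have total power $u=S-\ell q$. Put
$$
a_\ell=\frac{q(1-\rho)^2}{2(u+\rho)^2},\qquad
z=\sqrt q+\sqrt{2a_\ell}=\frac{\sqrt q\,(1+u)}{u+\rho},
$$
$$
R_\ell=\frac{z^2}{2(1+u+z^2)}-a_\ell-q^2
=\frac{q}{2(u+\rho)}+\frac{\rho a_\ell}{1-\rho}+O(q^2).
$$
A weakest receiver has mutual information $i_\ell=\mathscr C\big(qS_-/(S+uS_-)\big)$ with this layer. Set $b_\ell=R_\ell-i_\ell+q^2$, which is positive for large $L$. The $i_\ell$ sum to $\mathscr C(S_-)$. As $L\to\infty$, Riemann sums and (3) give
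$$
\sum_\ell a_\ell\to a,\qquad \sum_\ell R_\ell\to\Phi,\qquad \sum_\ell(a_\ell+b_\ell)\to C_0. \tag{8}
$$

*Codebook generation and encoding.* Divide the block into sub-blocks of length $d$. Independently for each layer and sub-block, draw $\lceil e^{dR_\ell}\rceil$ words $c_i\sim\mathcal N(0,I_d)$ and a uniformly random hash of their indices into $\lceil e^{db_\ell}\rceil$ values. To send the index $J$, the layer contributes $\sqrt q\,c_J$. Averaged over codebooks, the later layers form independent $\mathcal N(0,uI_d)$ interference.

*Cooperation.* Assign to layer $\ell$ its own ordered group of $\lceil e^{da_\ell}\rceil$ strongest receivers. Suppose the earlier layers have been subtracted correctly. Choose $c$ with
$$
\sqrt{2(R_\ell+a_\ell)}<c<\frac{z}{\sqrt{1+u+z^2}} .
$$
A group member with residual observation $y$ *detects* $i$ if $\langle c_i,y\rangle\ge c\sqrt d\,|y|$. The first member to detect an index announces its hash, choosing the smallest index if it detects several. All other members send a blank.

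*Analysis of the probability of error.* For $i\ne J$, the variable $\langle c_i,y\rangle/|y|$ is standard Gaussian. The probability that any member detects a wrong index is therefore $O(e^{d(a_\ell+R_\ell-c^2/2)})$, which tends to zero.

Consider the member whose noise has the largest component along $c_J$. Divided by $\sqrt d$, this component tends in probability to $\sqrt{2a_\ell}$. The orthogonal part of its noise is independent of the selection. For this member, $\langle c_J,y\rangle/d\to z$ and $|y|^2/d\to1+u+z^2$. It thus detects $J$ with probability tending to one.

Each receiver degrades its observation to SNR $S_-$ and looks for the unique jointly typical word with the announced hash. Since $R_\ell-b_\ell<i_\ell$, the packing lemma [20] shows that, with probability tending to one, $J$ is the only jointly typical index with the hash of $J$. By a union bound, each receiver's error probability in a sub-block is at most some $\epsilon_d\to0$.

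*Outer coding.* Fix $d$ and let the number of sub-blocks grow. Protect the indices of each layer with a Gilbert–Varshamov code of relative distance $4\epsilon_d$. Its rate is at least $(1-4\epsilon_d)R_\ell-(\log2)/d$. With correct subtraction, errors are independent across sub-blocks. A union bound over the finitely many layers and receivers therefore gives vanishing error probability.

The vector of a group's announcements is i.i.d. across sub-blocks and takes at most $1+\lceil e^{da_\ell}\rceil\lceil e^{db_\ell}\rceil$ values. Each member uses one round to send its sequence, compressed conditionally on those of its predecessors. By the chain rule, the total rate is at most $a_\ell+b_\ell+O(1/d)$.

Take $L$ and then $d$ large in (8). An arbitrarily small power back-off and idle fraction enforce the power and cooperation constraints. Finally, fix a good realization of the codebooks and auxiliary randomness. This proves Prop. 2 with $K_0=\sum_\ell\lceil e^{da_\ell}\rceil$. ∎

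## Appendix C: A Bounded Number of Rounds

We use three known facts.

**(F1) Control inequality [16].** Let $B$ be a Brownian motion on $[0,L]$ in some filtration. Let $y$ and $f:\mathbb R^n\to[0,1]$ be known at time zero, and let $u$ be adapted. Then
$$
-\mathbb E\log\mathsf P_Lf(y)\le\mathbb E\Big[\frac12\int_0^L|u_t|^2dt-\log f\Big(y+B_L+\int_0^Lu_t\,dt\Big)\Big].
$$

**(F2) Föllmer drift [16].** Condition a Brownian motion $B$ on an event $\{f(B_1)=1\}$ of positive probability, where $f$ is an indicator. Under the conditioned law, $v_t=\mathbb E[B_1-B_t|B_t]/(1-t)$ is a martingale, $B_t-\int_0^tv$ is a Brownian motion, and
$$
-\mathbb E\log\mathsf P_{1-t}f(B_t)=\frac12\int_t^1\mathbb E|v_{t'}|^2dt' .
$$

**(F3) Information and estimation [18].** If $\mathbb E|w|^2<\infty$ and $B$ is a Brownian motion independent of $(w,U)$, then
$$
I(w;\lambda w+B_\lambda|U)=\frac12\int_0^\lambda\operatorname{mmse}(w|U,\,tw+B_t)\,dt,
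$$
and the integrand is nonincreasing.

Suppose that Prop. 3 fails for some $r$. Then there is a sequence of networks and codes with $n\to\infty$, at most $r$ counted rounds, vanishing error probability, and rates tending to $\Phi$. We keep the notation of Appx. A. Constants in $O(\cdot)$ depend only on $(S,S_-,C_0)$, and in particular not on $K$.

Equations (3) and (5)–(7), at $\sigma=\rho$, give $H(T|X)=an+o(n)$. Hence $H(X,T)=O(n)$, and (6) becomes
$$
H(T|V_\sigma)\ge\frac{an}{1-\sigma}-n\delta(\sigma)-o(n),\qquad
\delta(\sigma)=\frac{\varphi(\sigma)-\Phi}{1-\sigma}. \tag{9}
$$
Near $\rho$, we have $\delta(\sigma)=O((\sigma-\rho)^2)$.

### Step 1: The transcript describes shifts of the noises

Let $E$ be the indicator of an error. In the sum $H(T|X)=\sum_iH(T_i|X,T_{<i})$, the DF rounds contribute at most
$$
H(M,E|X)+\Pr(E=1)\,O(n)=o(n).
$$
Pass to a subsequence along which the contribution of each counted round, divided by $n$, converges. These limits sum to $a>0$. Let $j$ be the last counted round with a positive limit $\kappa$, and put $\Lambda=T_{<j}$. Then
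$$
H(T|X,T_{\le j})=o(n),\qquad H(T|X,\Lambda)=\kappa n+o(n). \tag{10}
$$
This is the only use of the bound on the number of rounds. We will show that $\kappa=0$.

Write $Z_k=B_1^k$ for independent Brownian motions $B^k$. Apply (F2) given $(X,T)$, and denote the drifts by $v^k$. The function $g(t)=\frac12\|v_t\|^2$ is nondecreasing, and
$$
H(T|X,B_t)=\int_t^1g,\qquad B_t=(B_t^k)_k .
$$

The process $W_t^k=B_t^k-\int_0^tv^k$ is a Brownian motion independent of $(X,T)$. We may therefore evaluate the $k$th term of the sum in (7) at $V_\rho=X+W_\rho^k$. Apply (F1) on $[\rho,1]$ with
$$
u_t=\frac1{1-\rho}\int_0^1v^k_{\min(t',\rho)}\,dt'+(v_t^k-v_\rho^k).
$$
The endpoint is $X+Z_k$, where $f_{k,T}=1$. The two terms of $u_t$ are orthogonal, and $\sum_k\mathbb E\langle v_t^k,v_{t'}^k\rangle=2g(\min(t,t'))$. Thus
$$
\begin{aligned}
(1-\rho)H(T|V_\rho)&\le\int_0^\rho2(1-t)g(t)\,dt+(1-\rho)\int_\rho^1g(t)\,dt\\
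&=H(T|X)-\int_0^1\min(t,\rho)(1-t)\,dg(t).
\end{aligned}
$$
By (9), the last integral is $o(n)$. Choose $\nu=\nu_n\to0$ so that both this integral and $H(T|X,T_{\le j})$ are at most $\nu^2n$.

Define $\bar g$ like $g$, with $T_{\le j}$ in place of $T$. Jensen's inequality gives $\bar g\le g$, and $\int_0^1(g-\bar g)=H(T|X,T_{\le j})$. Some $t_*\in[\nu,2\nu]$ therefore satisfies $g(t_*)-\bar g(t_*)\le\nu n$. Also,
$$
\int_{t_*}^1\big(g(t)-g(t_*)\big)dt=\int_{t_*}^1(1-t)\,dg(t)\le\nu n .
$$
Consequently,
$$
H(T|X,B_{t_*})=(1-t_*)\,\bar g(t_*)+o(n). \tag{11}
$$

From now on we also condition on $B_{t_*}$ without showing it. It is independent of $X$, and $I(T;B_{t_*}|X)\le t_*H(T|X)=o(n)$, so all the entropy estimates persist. Rescale so that the remaining noise, again called $Z_k$, has unit variance. This changes $S$ by $o(1)$.

Put $m_k=\mathbb E[Z_k|X,T_{\le j}]$. By the product structure, $m_k$ is a function of $(X,\Lambda,T_{jk})$. In particular, the $m_k$ are independent given $(X,\Lambda)$. Equation (11) says that $\frac12\|m\|^2=H(T|X)+o(n)$. Since the conditional law of $X+Z_k$ is supported on $\{f_{k,T}=1\}$,
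$$
\begin{aligned}
-\sum_k\mathbb E\log\mathsf P_1f_{k,T}(X+m_k)
&\le\sum_k\mathbb E\,D\big(P_{Z_k|X,T}\,\|\,\mathcal N(m_k,I)\big)\\
&=H(T|X)-\tfrac12\|m\|^2=o(n).
\end{aligned}
$$

Finally, regard a part of each noise, of variance $\zeta=\zeta_n\to0$, as private randomness of its receiver. This replaces $f_{k,t}$ by $F_{k,t}=\mathsf P_\zeta f_{k,t}$. Apply (4) with $\theta=\zeta$, let $\zeta$ tend to zero slowly enough, and rescale once more by a factor $1+o(1)$.

We obtain a randomized protocol that outputs $t$ with probability $\prod_kF_{k,t}(y_k)$ on inputs $(y_k)$. Its actual inputs are $X+Z_k$, with standard noises. It satisfies (9), (10), and
$$
\tfrac12\|m\|^2=an+o(n),\qquad
-\sum_k\mathbb E\log F_{k,T}(X+m_k+G)=o(n). \tag{12}
$$

### Step 2: Noisy shifts determine the transcript

Let $O_k^\beta=m_k+\sqrt\beta\,G_k$, with independent noises. If $\sigma\ge0$ and $\sigma+\beta\le1$, then
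$$
H(X,T|V_\sigma,O^\beta)=o(n). \tag{13}
$$
Indeed, bound $H(T|V_\sigma,O^\beta)$ by the cross-entropy with the distribution
$$
t\mapsto\prod_k\mathsf P_{1-\sigma-\beta}F_{k,t}(V_\sigma+O_k^\beta).
$$
By Jensen's inequality, this is at most the second quantity in (12). Then use $H(X|T)=o(n)$.

### Step 3: Each shift can be recovered locally

Fix $t_0=(1+\rho)/2$ and $0<\sigma<t_0$. Put $\theta=1-\sigma$ and $s_k=m_k/\theta$. Take Brownian motions $N^k$, independent of $(X,T)$, that coincide on $[0,\sigma]$ and have independent increments across $k$ afterwards. Define
$$
\Xi_t^k=X+(t-\sigma)s_k+N_t^k,\qquad \sigma\le t\le1 .
$$
These paths start at the common point $V_\sigma$ and end at $X+m_k+N_1^k$. For $t\ge t_0$, put
$$
\hat s_k(t)=\mathbb E\big[s_k\,\big|\,\Lambda,T_{jk},\Xi^k_{[t_0,t]}\big],\qquad
e_n(t)=\frac1n\|s-\hat s(t)\|^2 .
$$
We claim that
$$
e_n(1)\to0. \tag{14}
$$

Fix $t_0<t_1<t_2<1$, put $h=1-t_2$, and drop the index $k$. Let $\bar F$ be this receiver's factor for the prefix $T_{\le j}$. It is determined by $(\Lambda,T_{jk})$, and $\bar F\ge F_{k,T}$.

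Construct $\tilde\Xi$ by following $\Xi$ until $t_2$. Then draw a fresh continuation from the conditional law given only $(\Lambda,T_{jk},\Xi_{[t_0,t_2]})$. The pairs $(\bar F,\tilde\Xi_1)$ and $(\bar F,\Xi_1)$ have the same law. By (12), the costs $-\mathbb E\log\bar F(\tilde\Xi_1)$ sum to $o(n)$.

By the innovation representation, the continuation is a Brownian motion plus a drift $\tilde s_t$, which is the function $\hat s(t)$ evaluated on the new path. This drift is a martingale starting at $\hat s(t_2)$. Both statements remain true given $(X,T_{\le j},N_{[0,t_2]})$, because the continuation was drawn conditionally independently of these variables.

Concatenate $N_{[0,t_2]}$ with the innovation to obtain a Brownian motion $\tilde N$. Then
$$
\tilde\Xi_1=X+\tilde N_1+\int_0^1(m+u_t)\,dt,
$$
where
$$
u_t=-hs+\frac{h\,\hat s(t_1)}{1-t_1}\mathbf 1_{t>t_1}+\big(\tilde s_t-\hat s(t_1)\big)\mathbf 1_{t>t_2}
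$$
is adapted. The martingale property gives
$$
\mathbb E\Big\langle m,\int_0^1u_t\,dt\Big\rangle=-\theta h\,\mathbb E|s-\hat s(t_2)|^2 .
$$

Apply (F1) to $\bar F$ and sum over the receivers. The left side is $H(T_{\le j}|X)=\frac12\|m\|^2+o(n)$. Cancel this term, and bound $|u_t|^2$ by three times the sum of the squares of its three terms. After division by $nh$,
$$
\theta e_n(t_2)\le O\Big(\frac h{1-t_1}\Big)+\frac3{2h}\int_{t_2}^1\big(e_n(t_1)-e_n(t)\big)dt+o(1).
$$

The functions $e_n$ are uniformly bounded and nonincreasing. Every subsequence has a further subsequence converging pointwise to some $e$. Let $e_*=\lim_{t\uparrow1}e(t)$. Sending $t_2\uparrow1$ gives $\theta e_*\le\frac32(e(t_1)-e_*)$. Sending $t_1\uparrow1$ then gives $e_*=0$. Since $e(1)\le e_*$, this proves (14).

### Step 4: An approximate Markov chain

Fix a small $\alpha>0$, and put
$$
\eta=\alpha^4,\qquad \varepsilon=\alpha^6,\qquad O_k=O_k^\alpha .
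$$
Draw $p$ uniformly from $[1-2\alpha,1-\alpha]$, and give the receivers independent uniform labels in $[0,1]$. Let $A_0\subset A$ be the sets of receivers with labels at most $1/2$ and at most $p$, respectively. All estimators and information measures below are conditioned on these choices and then averaged over them. Define
$$
U_k=(\Lambda,O_{A\setminus k}),\qquad
w_k=\frac{\mathbb E[m_k|\Lambda,O_{A_0\setminus k},O_k]}{1-\rho}.
$$
Neither depends on the label of $k$, and $w_k$ is a function of $(O_k,U_k)$. We have $\|w\|^2=O(n)$. By (F3),
$$
\|m-(1-\rho)w\|^2=2\operatorname{mmse}(m_{A_0}|\Lambda,O_{A_0})\le4\alpha H(X,T)=O(\alpha n). \tag{15}
$$

Fix $\sigma$ with $|\sigma-\rho|\le\eta$, and put $\tau=\sigma+\varepsilon$ and $L_k=\varepsilon w_k+N_\tau^k-N_\sigma^k$. We claim that
$$
\sum_kI(O_k;V_\sigma\,|\,V_\sigma+L_k,U_k)\le O(\alpha\varepsilon n)+o(n). \tag{16}
$$

Let $P$ be the law of $(V_\sigma,T,\Xi,O)$. Define a second law $Q$ as follows:

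1. Draw $V_\sigma$ with its true marginal.
2. Run independent driftless Brownian paths $\Xi^k$ from $V_\sigma$.
3. Generate $T$ by the protocol on the inputs $\Xi_1^k$.
4. Set $O_k=\theta\hat s_k(1)+\sqrt\alpha\,G_k$, using the function $\hat s_k(1)$ from Step 3.

The chain rule and convexity of relative entropy give
$$
D(P\|Q)\le-H(T|V_\sigma)+\frac{\|m\|^2}{2\theta}-\sum_k\mathbb E\log F_{k,T}(\Xi_1^k)+\frac{\theta^2ne_n(1)}{2\alpha}.
$$
By (9), (12), and (14), this is $O(\eta^2n)+o(n)$.

Under $Q$, the pairs $(\Xi^k,O_k)$ are independent given $(V_\sigma,\Lambda)$. Each path is a Brownian motion reweighted by a function of its endpoint, and $O_k$ depends on the path only from time $t_0$ onwards. Hence, given $\Lambda$:

- the path on $[\sigma,t_0]$ is a Brownian bridge given its two ends and $O_k$;
- $V_\sigma\to\Xi_\tau^k\to O_k$ is a Markov chain.

Let $D_k$ be the relative entropy of $P$ with respect to $Q$ for the pair $(\Xi_{t_0}^k,O_k)$, conditioned on $(V_\sigma,U_k)$. For fixed $A$, superadditivity of relative entropy against a product law gives $\sum_{k\notin A}D_k\le D(P\|Q)$. Each $k$ lies outside $A$ with probability at least $\alpha$, given $p$ and the other labels. After averaging,
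$$
\sum_kD_k\le D(P\|Q)/\alpha=O(\alpha\varepsilon n)+o(n).
$$

Under $P$, we have $V_\sigma+L_k=\Xi_\tau^k+\varepsilon(w_k-s_k)$. Given $(X,T,O,V_\sigma,\Xi^k_{t_0})$, this is a bridge sample of variance at least $\varepsilon/2$, shifted by $\varepsilon(w_k-s_k)$. Comparing it with $\Xi_\tau^k$ under $Q$ adds at most $\varepsilon\mathbb E|w_k-s_k|^2$ to $D_k$. The Markov chain under $Q$ therefore yields
$$
I(O_k;V_\sigma|V_\sigma+L_k,U_k)\le D_k+\varepsilon\,\mathbb E|w_k-s_k|^2 .
$$
Since $\|w-s\|^2=O(\alpha n)$ by (15), this proves (16).

### Step 5: Each shift moves the estimate of the codeword

For $\lambda\ge0$, let $J_k=\lambda w_k+\sqrt\lambda\,G_k'$ with fresh independent noises, and put $\bar U_k=(U_k,J_k)$. Since $J_k$ is generated from $(O_k,U_k)$, the bound (16) also holds with $\bar U_k$ in place of $U_k$. Define
$$
\pi_k(t)=\frac{\mathbb E[X|V_t,\bar U_k,O_k]-\mathbb E[X|V_t,\bar U_k]}{t},
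$$
$$
w_k^\circ(t)=w_k-\mathbb E[w_k|V_t,\bar U_k],\qquad
\mu_k(t,\lambda)=\mathbb E|w_k^\circ(t)|^2 .
$$

Drop $k$ and realize $V_t$ as $X+N_t^k$, so that $V_\sigma+L=V_\tau+\varepsilon w$. The chain rule gives
$$
I(O;V_\sigma|V_\sigma+L,\bar U)=I(O;V_\sigma|\bar U)+I(O;L|V_\sigma,\bar U)-I(O;V_\tau+\varepsilon w|\bar U).
$$
By (F3), the first two terms satisfy
$$
I(O;V_\sigma|\bar U)=I(O;V_\tau|\bar U)+\frac12\int_\sigma^\tau\mathbb E|\pi(t)|^2dt,
$$
$$
I(O;L|V_\sigma,\bar U)\ge\frac\varepsilon2\,\mu(\sigma,\lambda+\varepsilon).
$$

For the third term, let $\phi$ be the density of $V_\tau$ given $\bar U$. It is a Gaussian mixture, so $\nabla^2\log\phi\succeq-I/\tau$ and $\nabla\log\phi(V_\tau)=(\mathbb E[X|V_\tau,\bar U]-V_\tau)/\tau$. Translation by $\varepsilon w$ preserves differential entropy given $(O,\bar U)$. Therefore
$$
\begin{aligned}
I(O;V_\tau+\varepsilon w|\bar U)-I(O;V_\tau|\bar U)
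&\le\mathbb E\log\frac{\phi(V_\tau)}{\phi(V_\tau+\varepsilon w)}\\
&\le\varepsilon\,\mathbb E\langle w^\circ(\tau),\pi(\tau)\rangle+\frac{\varepsilon^2}{2\tau}\mathbb E|w|^2 .
\end{aligned}
$$
The last line uses the independence of $w$ and $V_\tau-X$, and $\mathbb E[\pi(\tau)|V_\tau,\bar U]=0$.

Insert these three relations into (16) and complete the square:
$$
\begin{aligned}
\|\pi(\tau)-w^\circ(\tau)\|^2\le{}&\Big[\|\pi(\tau)\|^2-\frac1\varepsilon\int_{\tau-\varepsilon}^\tau\|\pi(t)\|^2dt\Big]\\
&+\sum_k\big[\mu_k(\tau,\lambda)-\mu_k(\tau-\varepsilon,\lambda+\varepsilon)\big]+O(\alpha n)+o(n).
\end{aligned} \tag{17}
$$

We have $\sum_k\mu_k\le\|w\|^2=O(n)$. For fixed $p$, the quantity $t^2\|\pi(t)\|^2$ is at most
$$
\sum_k\big[\operatorname{mmse}(X|V_t,U_k)-\operatorname{mmse}(X|V_t,U_k,O_k)\big]
=-\frac{d}{dp}\operatorname{mmse}(X|V_t,\Lambda,O_A).
$$
Averaging over $p$ gives $\|\pi(t)\|^2=O(n/\alpha)$ for every $t$ near $\rho$.

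Now draw $(\tau,\lambda)$ uniformly from $[\rho,\rho+\eta]\times[0,\eta]$, and include it in all averages. Both brackets in (17) cancel except on boundary strips of width $\varepsilon$. They contribute $O(n\varepsilon/(\alpha\eta))=O(\alpha n)$. For fixed $\alpha$, the remainders divided by $n$ are uniformly bounded, so they average to $o(1)$. Hence
$$
\|\pi-w^\circ\|^2\le O(\alpha n)+o(n). \tag{18}
$$

### Step 6: Independent shifts contradict reliable decoding

Put $\hat X=\mathbb E[X|V_\tau,\Lambda,O_A]$. The $O_k$ are independent given $(X,\Lambda)$, so $I(X;O_A|V_{t_0},\Lambda)$ is concave in $p$. By (13),
$$
H(X|V_{t_0},\Lambda,O_A)\le2\alpha H(X)+o(n).
$$
Apply (F3) between the signal-to-noise ratios $1/t_0$ and $1/\tau$, whose difference is bounded below. This gives
$$
\mathbb E|\hat X-X|^2\le O(\alpha n)+o(n). \tag{19}
$$

Let
$$
\mathcal H_k=(X,\Lambda,O_{A_0\setminus k}),\qquad
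\tilde w_k=w_k-\mathbb E[w_k|\mathcal H_k,J_k].
$$
Given $\mathcal H_k$, the pair $(O_k,J_k)$ is independent of $(V_\tau,U_k)$. Thus $\tilde w_k$ is orthogonal to every function of $(X,V_\tau,\bar U_k)$. It follows that
$$
\mathbb E\langle\tilde w_k,w_k^\circ\rangle=\mathbb E|\tilde w_k|^2,\qquad
\mathbb E\langle\tilde w_k,\pi_k\rangle=
\mathbb E\,\frac{\mathbf 1_{k\in A\setminus A_0}\,\langle\tilde w_k,\hat X-X\rangle}{\tau\,(p-1/2)} .
$$
For the second identity, we used that $\tilde w_k$ and $\pi_k$ do not depend on the label of $k$, and that $\mathbb E[X|V_\tau,\bar U_k,O_k]=\hat X$ when $k\in A$.

Given $(X,\Lambda,O_{A_0})$, the vectors $\tilde w_k$ with $k\in A\setminus A_0$ are independent and centered. Their sum has second moment at most $\|\tilde w\|^2$. The Cauchy–Schwarz inequality now gives
$$
\|\tilde w\|^2\le\|\tilde w\|\,\|\pi-w^\circ\|+\frac4\rho\,\|\tilde w\|\,\big(\mathbb E|\hat X-X|^2\big)^{1/2}.
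$$
By (18) and (19),
$$
\|\tilde w\|^2\le O(\alpha n)+o(n). \tag{20}
$$

It remains to compare this with the entropy of round $j$. Take fresh observations $O_k^1$ of unit noise variance. Equations (10) and (13), the latter with $\sigma=0$ and $\beta=1$, give
$$
\kappa n-o(n)\le I(T;O^1|X,\Lambda)\le\sum_kI(m_k;O_k^1|\mathcal H_k).
$$
By (F3), each summand is at most
$$
\begin{aligned}
I(m_k;J_k|\mathcal H_k)+I(m_k;O_k^1|\mathcal H_k,J_k)
&\le\frac\eta2\,\mathbb E|w_k|^2+\frac12\operatorname{mmse}(m_k|\mathcal H_k,J_k)\\
&\le\frac\eta2\,\mathbb E|w_k|^2+\mathbb E|m_k-(1-\rho)w_k|^2+\mathbb E|\tilde w_k|^2 .
\end{aligned}
$$
Sum over $k$, apply (15) and (20), and let $n\to\infty$. We obtain $\kappa\le O(\alpha)$. Since $\alpha$ is arbitrarily small, this contradicts $\kappa>0$ and proves Prop. 3. ∎
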